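\documentclass[11pt]{article}
\usepackage[a4paper,margin=2.3cm]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[ruled,linesnumbered,vlined]{algorithm2e}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\WPROP}{\mathsf{WPROP}}

\title{Approximately PROPX and Pareto Optimal Allocations\\ of Chores with Positive Additive Costs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how much of (weighted) \emph{proportionality up to any item} (PROPX) can be kept when indivisible chores must be allocated Pareto optimally (PO) among $n$ agents with additive, strictly positive costs. Exact weighted PROPX is known to be incompatible with PO, and to our knowledge no general approximation ratio better than the trivial $n$ was known.

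For equal shares, we prove that a PO and $\frac{2n}{n+1}$-approximate PROPX allocation always exists. For arbitrary shares, we prove that the optimal worst-case ratio is $\Theta(\log n)$: the harmonic number $H_n$ is always achievable, and there are instances in which every PO allocation violates weighted PROPX by a factor $\Omega(\log n)$. We also determine the optimal ratio, up to an absolute constant, for every share vector whose largest share is at most $n^{-3/4}$.

These upper bounds are false for fractional Pareto optimality, so they cannot be certified by market prices. Instead, we construct in polynomial time a fair allocation that stays fair under every Pareto improvement. This proves that a fair PO allocation exists; we do not claim to find it in polynomial time.
\end{abstract}

\section{Introduction}

A basic question in fair division is whether fairness can be reconciled with efficiency. When the items are chores, the oldest fairness requirement is \emph{proportionality}: an agent who is responsible for a share $s_i$ of the work should bear at most an $s_i$ fraction of her cost for all the chores. The standard efficiency requirement is \emph{Pareto optimality} (PO): it should be impossible to lower one agent's cost without raising another's.

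Indivisibility forces us to relax proportionality. The weaker relaxation, proportionality up to one item (PROP1), lets an agent disregard her most costly chore. It is always compatible with PO \cite{AMS20}. However, it allows an agent who already performs an enormous chore to be given a full share of other work as well. Proportionality up to \emph{any} item (PROPX) excludes this, since the agent may disregard only her cheapest chore. Li, Li and Wu \cite{LLW22} showed that weighted PROPX allocations of chores always exist and can be computed efficiently (see also \cite{Moulin19}). They advocated PROPX as a relaxation of proportionality for chores, and closed their paper by asking whether it is compatible with PO.

Outside special cases, the published answers are negative. Aziz, Li, Moulin, Wu and Zhu \cite{ALMWZ24} showed that PROPX conflicts with PO if costs can be zero, and that it conflicts with fractional Pareto optimality (fPO) even if all costs are positive. Aziz and Li \cite{AL26} then showed that weighted PROPX conflicts with PO under positive costs, already for two agents.

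These examples leave open how serious the conflict is. Giving every chore to the agent with the largest share is PO under positive costs, and it satisfies weighted PROPX within a factor $n$. We are not aware of a better general bound. Moreover, the factor $n$ cannot be improved by any fPO allocation (Proposition~\ref{prop:limits}). This rules out the usual approach to efficient chore allocation, which certifies PO by market prices \cite{GMQ25,Mahara26}. We therefore study the following question.

\begin{quote}
\emph{Under positive additive costs, what is the best approximation of (weighted) PROPX that is always compatible with Pareto optimality?}
\end{quote}

\subsection{Main Results}

We answer the question up to constant factors, and the answer is different for symmetric and asymmetric agents. Without efficiency no such difference appears: in both settings exact PROPX is achievable, and the optimal ratio of ordinal algorithms is $2$ \cite{LLW22}.

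Our upper bounds hold for a stronger requirement. Call an allocation \emph{$\alpha$-capped} if each agent receives at most one chore or bears at most $\alpha$ times her proportional share. The first result is proved in Theorem~\ref{thm:upper} and Corollary~\ref{cor:upper}.

\medskip\noindent
{\bf Result 1} (Equal Shares){\bf .}
{\em For positive additive costs and equal shares, some PO allocation is $\frac{2n}{n+1}$-capped, and hence $\frac{2n}{n+1}$-approximate PROPX. For capped allocations this ratio is optimal for every $n$, even when PO is not required.}
\medskip

For unequal shares no constant is possible. The second result is proved in Corollaries~\ref{cor:upper} and~\ref{cor:tight}. Here $H_n=1+\frac12+\dots+\frac1n$.

\medskip\noindent
{\bf Result 2} (Arbitrary Shares){\bf .}
{\em For positive additive costs and arbitrary shares, some PO allocation is $H_n$-approximate weighted PROPX. Conversely, there are such instances with $O(n)$ chores in which every PO allocation has ratio $\Omega(\log n)$.}
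\medskip

In particular, no $o(\log n)$-approximation of weighted envy-freeness up to any item (EFX) can be guaranteed together with PO. In contrast, exact weighted envy-freeness up to one item (EF1) can \cite{Mahara26}.

Our bounds also show which share vectors are difficult. Sort the shares so that $s_1\ge\dots\ge s_n$, and let
\[
w(\bs)=\max_{1\le k\le n} k\,s_k .
\]
This is the largest total share that remains if we keep $k$ agents and round their shares down to a common value. The third result is proved in Corollary~\ref{cor:tight}.

\medskip\noindent
{\bf Result 3} (Dependence on the Shares){\bf .}
{\em For every share vector $\bs$ with $s_1\le n^{-3/4}$, the best ratio for weighted PROPX that is compatible with PO for all positive additive costs is $\Theta(1/w(\bs))$. The upper bound $2/w(\bs)$ holds for every share vector.}

\paragraph{Techniques.}
An upper bound on an agent's cost survives Pareto improvements. PROPX does not, because an agent with one huge chore may trade it for a slightly cheaper huge chore together with a tiny one. Our algorithm separates the huge chores so that no such trade is possible. It repeatedly sets aside groups of huge chores that violate Hall's condition, and assigns these chores one per agent. The main step is to show that, once no violation remains, all other chores fit within the caps of the remaining agents. One quadratic inequality serves as the invariant in both phases.

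For the lower bound, we arrange the chores in logarithmically many layers of decreasing size. Fairness forces many agents to hold a single chore of some layer. Each of them could make a very small gain if one chore of that layer were taken away. We show that the sum of these gains pays for removing one such chore, through a cascade of three-for-one exchanges across the later layers.

\subsection{Other Related Works}

The closest works are \cite{LLW22,ALMWZ24,AL26}. Under positive costs, exact PROPX is compatible with PO for two agents with equal shares and for lexicographic or bivalued costs \cite{ALMWZ24}. It is also compatible when there are at most $n$ chores \cite{AL26}.

For envy-based notions, Garg, Murhekar and Qin \cite{GMQ25} obtained PO allocations of chores that are 2-approximately envy-free up to two items. Mahara \cite{Mahara26} proved that (weighted) EF1 and PO allocations exist. Constant approximations of EFX are compatible with PO for bivalued costs and equal shares \cite{GMQ25,LWZ25}, whereas exact EFX is not \cite{HT26}. For goods with positive additive values, Mahabadi, Ramakrishnan and Tarnawski \cite{MRT26} showed that $\alpha$-EFX and PO are incompatible for $\alpha>2/3$.

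We use several earlier ideas. The capped condition appears, without this name, in the analysis of PROPX and of the ordinal algorithms in \cite{LLW22}. The cycle argument in Lemma~\ref{lem:lock} is the one that Aziz and Li \cite[Proposition~3.1]{AL26} use for at most $n$ chores. Their counterexamples also contain chores that are almost free for exactly one agent, as ours do. The use of Hall's condition \cite{Hall35} in fair division goes back to Kuhn's lone divider method \cite{Kuhn67}. The case distinction in Lemma~\ref{lem:pack} follows the proof of Hall's theorem by Halmos and Vaughan \cite{HV50}.

\section{Model and Solution Concepts}

An instance has agents $N=\{1,\dots,n\}$ and a finite nonempty set $M$ of chores. Agent $i$ has an additive cost function $c_i$. Unless we say otherwise, \emph{$c_i(e)>0$ for every $i\in N$ and $e\in M$}. The agents have shares $s_1\ge\dots\ge s_n>0$ that sum to $1$, and we write $\WPROP_i=s_i\,c_i(M)$. An allocation $\bX=(X_1,\dots,X_n)$ is a partition of $M$ into possibly empty bundles. Statements about running time assume rational input.

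\begin{definition}[WPROPX and Capped Allocations]
Let $\alpha\ge1$. An allocation $\bX$ is \emph{$\alpha$-WPROPX} if $c_i(X_i\setminus\{e\})\le\alpha\cdot\WPROP_i$ for all $i\in N$ and $e\in X_i$. For equal shares we call it \emph{$\alpha$-PROPX}. It is \emph{$\alpha$-capped} if every agent $i$ has $|X_i|\le1$ or $c_i(X_i)\le\alpha\cdot\WPROP_i$.
\end{definition}

Every $\alpha$-capped allocation is $\alpha$-WPROPX. So is every \emph{$\alpha$-weighted EFX} allocation, that is, one with $c_i(X_i\setminus\{e\})/s_i\le\alpha\,c_i(X_j)/s_j$ for all $i,j\in N$ and $e\in X_i$. To see this, multiply the inequality by $s_is_j$ and sum over $j$.

\begin{definition}[PO and fPO]
Write $\bY\preceq\bX$ if $c_i(Y_i)\le c_i(X_i)$ for all $i\in N$. If in addition one inequality is strict, then $\bY$ \emph{Pareto dominates} $\bX$. An allocation is \emph{PO} if no allocation Pareto dominates it. It is \emph{fPO} if this remains true when the dominating allocation may split chores, with costs extended linearly.
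\end{definition}

There are finitely many allocations, so for every $\bX$ there is a PO allocation $\bY\preceq\bX$. None of the above notions changes when an agent's cost function is multiplied by a positive number.

\begin{definition}[Optimal Ratio]
For a share vector $\bs$, let $\alpha^*(\bs)$ be the infimum of all $\alpha\ge1$ such that every instance with shares $\bs$ and positive additive costs has an allocation that is both $\alpha$-WPROPX and PO.
\end{definition}

\section{Warm-up: Fairness under Pareto Improvements}

\subsection{Two Obstacles}

We first explain why we assume positive costs and work with PO rather than fPO. The following simple example is a quantitative form of the two incompatibilities in \cite{ALMWZ24}.

\begin{proposition}\label{prop:limits}
Let $1\le\alpha<n$, and let the shares be equal. If zero costs are allowed, an $\alpha$-PROPX and PO allocation need not exist. If all costs are positive, an $\alpha$-PROPX and fPO allocation need not exist.
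\end{proposition}

\begin{proof}
Choose $0\le\delta<\epsilon<1$ with $\alpha(1+n\epsilon)<n$. A chore $g$ costs $1$ to everyone. For each agent $i$, a chore $z_i$ costs $\delta$ to her and $\epsilon$ to everyone else. Then $\alpha\cdot\WPROP_i<1$ for all $i$. So in an $\alpha$-PROPX allocation the owner $i$ of $g$ has no other chore, and $z_i$ belongs to some $j\ne i$.

If $\delta=0$, moving $z_i$ to $i$ is a Pareto improvement. If $\delta>0$, move $z_i$ to $i$ and move an $\epsilon$ fraction of $g$ to $j$. The cost of $j$ is unchanged, and the cost of $i$ falls by $\epsilon-\delta$.
\end{proof}

\subsection{Single Chores That Stay Single}

With positive costs and indivisible chores, we can make sure that an agent with one chore still has one chore after any Pareto improvement.

\begin{lemma}\label{lem:lock}
Let $\bX$ be an allocation and let $F$ be a set of agents with $X_i=\{g_i\}$ for each $i\in F$. Put $G=\{g_i:i\in F\}$. Suppose that
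\begin{enumerate}
\item[(i)] the map $i\mapsto g_i$ minimizes $\sum_{i\in F}c_i(g_i)/c_i(M)$ among all bijections from $F$ to $G$, and
\item[(ii)] $c_j(g)>c_j(X_j)$ for every $j\notin F$ and $g\in G$.
\end{enumerate}
Then $|Y_i|=1$ for every allocation $\bY\preceq\bX$ and every $i\in F$.
\end{lemma}

\begin{proof}
By (ii), $\bY$ gives every chore of $G$ to an agent of $F$. Define $f:F\to F$ by $g_i\in Y_{f(i)}$, and let $D$ be the set of agents that lie on cycles of $f$. Then $f$ permutes $D$, so reassigning $g_i$ to $f(i)$ for all $i\in D$ gives another bijection from $F$ to $G$. For each $i\in D$,
\[
c_{f(i)}(g_i)\le c_{f(i)}(Y_{f(i)})\le c_{f(i)}(g_{f(i)}).
\]
By (i), all of these inequalities are equalities. Since costs are positive, $Y_{f(i)}=\{g_i\}$ for every $i\in D$. Hence $f$ maps no agent of $F\setminus D$ into $D$. But iterating $f$ from any agent eventually reaches $D$, so $D=F$.
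\end{proof}

Condition (ii) holds automatically for an agent with an empty bundle. Our algorithm uses this fact when it excuses some agents from all work.

\section{Existence of Approximately WPROPX and PO Allocations}

For a share vector $\bs$, define
\[
\beta(\bs)=\min_{1\le k\le n}\ \frac{2}{k(k+1)}\sum_{i=1}^k\frac1{s_i}.
\]
The following estimates are proved in the appendix.

\begin{lemma}\label{lem:beta}
For equal shares, $\beta(\bs)=\frac{2n}{n+1}$. For every share vector, $1\le\beta(\bs)\le H_n$ and
\[
\beta(\bs)\le \frac{2}{w(\bs)}\le 2\Bigl(1+\ln\frac{s_1}{s_n}\Bigr).
\]
\end{lemma}

The goal of this section is the following theorem.

\begin{theorem}\label{thm:upper}
Given an instance with positive additive costs and shares $\bs$, Algorithm~\ref{alg:main} computes in polynomial time an allocation $\bX$ such that every allocation $\bY\preceq\bX$ is $\beta(\bs)$-capped. In particular, a $\beta(\bs)$-capped and PO allocation exists.
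\end{theorem}

For the proof, scale the costs so that $c_i(M)=2/(\beta(\bs)s_i)$. Every agent's cap $\beta(\bs)\cdot\WPROP_i$ then equals $2$. A chore $e$ is \emph{light} for agent $i$ if $c_i(e)\le2$, and \emph{heavy} for her otherwise. For sets of chores $R,B$ and a set of agents $P$, write
\[
R^j=\{e\in R: e\text{ is heavy for }j\},\qquad
\Gamma_P(B)=\{i\in P:\text{some chore of }B\text{ is light for }i\}.
\]

\begin{definition}[Sufficient Sets]
A nonempty set $A$ of agents is \emph{sufficient} for $R\subseteq M$ if
\[
\sum_{i\in A}c_i(R)\le |A|\,(|A|+1).
\]
It is \emph{minimal sufficient} if, in addition, no nonempty proper subset of $A$ is sufficient for $R$.
\end{definition}

If $k$ attains the minimum in the definition of $\beta(\bs)$, then $\{1,\dots,k\}$ is sufficient for $M$. Given a set that is sufficient for $R$, we can find a minimal sufficient subset in polynomial time. We sort its agents by nondecreasing $c_i(R)$ and take the shortest sufficient prefix.

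\subsection{Two Reductions}

We give two ways to remove agents and chores while keeping a sufficient set. The first removes equally many agents and chores, where the chores are heavy for all agents who stay.

\begin{lemma}\label{lem:heavy}
Let $A$ be minimal sufficient for $R$. Let $j\in A$, and let $B\subseteq R^j$ be nonempty with $|\Gamma_A(B)|\le|B|$. Then $|B|<|A|$, so there is a set $S$ with $\Gamma_A(B)\subseteq S\subsetneq A$ and $|S|=|B|$. For every such $S$, the set $A\setminus S$ is sufficient for $R\setminus B$.
\end{lemma}

\begin{proof}
Let $k=|A|$ and $b=|B|$. We have $\sum_{i\in A\setminus\{j\}}c_i(R)\ge k(k-1)$, by minimality if $k\ge2$ and trivially if $k=1$. Hence $c_j(R)\le k(k+1)-k(k-1)=2k$. Since $c_j(B)>2b$, we get $b<k$.

Minimality also gives $\sum_{i\in S}c_i(R)>b(b+1)$. Every chore of $B$ is heavy for every agent of $A\setminus S$. Therefore
\[
\sum_{i\in A\setminus S}c_i(R\setminus B)\le k(k+1)-b(b+1)-2b(k-b)=(k-b)(k-b+1).\qedhere
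\]
\end{proof}

The second reduction removes one agent and one bundle.

\begin{lemma}\label{lem:bundle}
Let $A$ be minimal sufficient for $R$ with $|A|\ge2$, and let $i\in A$ minimize $c_i(R)$. We can find in polynomial time a set $Z\subseteq R$ such that
\begin{enumerate}
\item[(a)] either $c_i(Z)\le2$, or $Z$ consists of one chore that is heavy for $i$; and
\item[(b)] $A\setminus\{a\}$ is sufficient for $R\setminus Z$, for every $a\in A$ with $c_a(Z)\le c_i(Z)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $k=|A|$. Start with the partition of $R$ into single chores. As long as two parts together cost agent $i$ at most $2$, merge them. Every part of the final partition satisfies (a).

Let $q$ be the number of parts. We claim that $c_i(R)\ge q$. The set $\{i\}$ is not sufficient, so $c_i(R)>2$. This shows that $q\ge1$ and proves the claim for $q=1$. If $q\ge2$, any two parts together cost more than $2$, so the average cost of a part exceeds $1$.

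Let $Z$ be a part that maximizes $\sum_{j\in A\setminus\{i\}}c_j(Z)$. Then
\begin{align*}
\sum_{j\in A\setminus\{i\}}c_j(R\setminus Z)
&\le\Bigl(1-\frac1q\Bigr)\sum_{j\in A\setminus\{i\}}c_j(R)
\le\Bigl(1-\frac1q\Bigr)\bigl(k(k+1)-q\bigr)\\
&=k(k-1)-\frac{(q-k)(q-k-1)}{q}\le k(k-1),
\end{align*}
because a product of two consecutive integers is nonnegative. This proves (b) for $a=i$.

For any other $a$ as in (b), we have $c_a(R)\ge c_i(R)$ and $c_a(Z)\le c_i(Z)$. Thus $c_a(R\setminus Z)\ge c_i(R\setminus Z)$, and omitting $a$ instead of $i$ cannot increase the sum.
\end{proof}

\subsection{Packing under Hall's Condition}

To keep every agent within her cap, we must give each chore to an agent for whom it is light. The next lemma shows that, given a sufficient set, it is enough to check a matching condition for the heavy chores of each of its members separately.

\begin{lemma}\label{lem:pack}
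Let $A\subseteq P\subseteq N$, and let $A$ be sufficient for $R$. Suppose that
\begin{equation}\label{eq:hall}
|\Gamma_P(B)|\ge|B|\qquad\text{for all }j\in A\text{ and }B\subseteq R^j .
\end{equation}
Then we can allocate $R$ to the agents of $P$, in polynomial time, so that each of them has cost at most $2$.
\end{lemma}

\begin{proof}
We use induction on $|A|$. Shrinking $A$ while keeping $P$ preserves \eqref{eq:hall}, so we may assume that $A$ is minimal sufficient. If $|A|=1$, its only agent has cost at most $2$ for $R$ and takes all of it. Now let $|A|\ge2$.

\medskip\noindent
\emph{Case 1: there are $j\in A$ and a nonempty $B\subseteq R^j$ with $|\Gamma_P(B)|=|B|$.}
By \eqref{eq:hall} and Hall's theorem, we can match $B$ to $\Gamma_P(B)$ so that each of these agents receives one chore that is light for her. Since $|\Gamma_A(B)|\le|B|$, we can choose $S$ as in Lemma~\ref{lem:heavy}. Put
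\[
R'=R\setminus B,\qquad P'=P\setminus\Gamma_P(B),\qquad A'=A\setminus S .
\]
Then $A'\subseteq P'$, and $A'$ is sufficient for $R'$.

To check \eqref{eq:hall}, take $j'\in A'$ and $B'\subseteq (R')^{j'}$. Since $j'\notin\Gamma_P(B)$, we have $B\cup B'\subseteq R^{j'}$. Hence
\[
|\Gamma_{P'}(B')|=|\Gamma_P(B\cup B')|-|\Gamma_P(B)|\ge|B\cup B'|-|B|=|B'|.
\]
The induction hypothesis now allocates $R'$ to $P'$.

\medskip\noindent
\emph{Case 2: $|\Gamma_P(B)|\ge|B|+1$ for all $j\in A$ and all nonempty $B\subseteq R^j$.}
Take $i$ and $Z$ from Lemma~\ref{lem:bundle}. If $c_i(Z)\le2$, let $a=i$. Otherwise $Z=\{e\}$ with $e\in R^i$, and we let $a$ be any agent of the nonempty set $\Gamma_P(\{e\})$. In both cases $c_a(Z)\le2$ and $c_a(Z)\le c_i(Z)$. Give $Z$ to $a$, and put
\[
R'=R\setminus Z,\qquad P'=P\setminus\{a\},\qquad
A'=\begin{cases}A\setminus\{a\}&\text{if }a\in A,\\ A\setminus\{i\}&\text{if }a\notin A.\end{cases}
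\]
Then $A'\subseteq P'$, and $A'$ is sufficient for $R'$ by Lemma~\ref{lem:bundle}(b). Only one agent has left $P$, so the assumption of this case implies \eqref{eq:hall} for $(A',P',R')$. The induction hypothesis again applies.

\medskip
It remains to distinguish the cases in polynomial time. Given \eqref{eq:hall}, Case~1 holds if and only if, for some $j\in A$ and $p\in P$, the chores of $R^j$ cannot be matched to distinct agents of $P\setminus\{p\}$ for whom they are light. A bipartite matching algorithm tests this for each pair $(j,p)$. If there is no such matching, it returns a set $B\subseteq R^j$ with $|\Gamma_{P\setminus\{p\}}(B)|<|B|$. By \eqref{eq:hall}, this set has $|\Gamma_P(B)|=|B|$. The recursion has at most $n$ steps.
\end{proof}

\subsection{The Algorithm}

Algorithm~\ref{alg:main} removes violations of Hall's condition until Lemma~\ref{lem:pack} applies. At the end, it assigns all removed chores to the removed agents by a single minimum-cost matching.

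\begin{algorithm}[ht]
\caption{\textsf{The Match-and-Pack Algorithm}\label{alg:main}}
\textbf{Input}: an instance with positive additive costs, scaled so that $c_i(M)=2/(\beta(\bs)s_i)$.

Initialize $R\gets M$, $F\gets\emptyset$, $G\gets\emptyset$, and let $A$ be minimal sufficient for $M$.

\While{there are $j\in A$ and $B\subseteq R^j$ with $|\Gamma_A(B)|<|B|$}{
Choose $S$ with $\Gamma_A(B)\subseteq S\subsetneq A$ and $|S|=|B|$.

$F\gets F\cup S$, \quad $G\gets G\cup B$, \quad $R\gets R\setminus B$.

Replace $A$ by a subset of $A\setminus S$ that is minimal sufficient for $R$.
}

Allocate $R$ to $A$ by Lemma~\ref{lem:pack}, with $P=A$.

Allocate $G$ to $F$ by a bijection $i\mapsto g_i$ that minimizes $\sum_{i\in F}c_i(g_i)/c_i(M)$.

\textbf{Output}: the resulting allocation $\bX$, in which agents outside $A\cup F$ receive nothing.
\end{algorithm}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
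By Lemma~\ref{lem:heavy}, every iteration of the loop is well defined. The loop maintains the following properties:
\begin{itemize}
\item $A$ is minimal sufficient for $R$;
\item $R$ and $G$ partition $M$, the sets $A$ and $F$ are disjoint, and $|F|=|G|$;
\item every chore of $G$ is heavy for every agent of $A$.
\end{itemize}
The last property holds because $\Gamma_A(B)$ leaves $A$ whenever $B$ enters $G$, and no agent ever enters $A$. The loop condition is tested by at most $n$ matching computations, and $|A|$ decreases in each iteration. When the loop ends, \eqref{eq:hall} holds with $P=A$. So the algorithm returns an allocation $\bX$ in polynomial time.

Each agent of $A$ has cost at most $2$ in $\bX$, while every chore of $G$ costs her more than $2$. Each agent outside $A\cup F$ has cost $0$, while every chore has positive cost for her. Thus $\bX$ and $F$ satisfy both conditions of Lemma~\ref{lem:lock}.

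Now let $\bY\preceq\bX$. By Lemma~\ref{lem:lock}, each agent of $F$ receives one chore in $\bY$. Every other agent $i$ has $c_i(Y_i)\le c_i(X_i)\le2=\beta(\bs)\cdot\WPROP_i$. Hence $\bY$ is $\beta(\bs)$-capped. Choosing $\bY$ to be PO proves the last statement.
\end{proof}

\begin{corollary}\label{cor:upper}
Every instance with positive additive costs has a PO allocation that is $H_n$-capped, and hence $H_n$-WPROPX. For equal shares, $H_n$ can be replaced by $\frac{2n}{n+1}$. For equal shares and $\alpha<\frac{2n}{n+1}$, an $\alpha$-capped allocation need not exist.
\end{corollary}

\begin{proof}
The upper bounds follow from Theorem~\ref{thm:upper} and Lemma~\ref{lem:beta}. For the last statement, take $n+1$ chores that cost $1$ to everyone. Some agent receives at least two of them, and her proportional share is $\frac{n+1}{n}$.
\end{proof}

\paragraph{Social cost.}
For equal shares, the guarantee can be combined with an $O(n)$ loss in social cost, which is the order of the price of fairness of PROPX \cite{LLW22}. Normalize so that $c_i(M)=1$, and let $\mathrm{opt}$ be the minimum of $\sum_i c_i(X_i)$ over all allocations. If $\mathrm{opt}\le1/n$, a minimizer is proportional and PO. Otherwise, consider the output $\bX$ of Algorithm~\ref{alg:main}. The agents of $F$ have total cost at most $1$, as one sees by comparing with a uniformly random bijection. Every other agent has cost at most $\frac2{n+1}$. So any PO allocation $\bY\preceq\bX$ has social cost at most $3\le3n\cdot\mathrm{opt}$.

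\paragraph{Zero costs.}
A weaker version of WPROPX imposes its inequality only for chores $e$ with $c_i(e)>0$. For that version, the ratio $\beta(\bs)$ is compatible with PO for all nonnegative additive costs. Give each chore that is free for some agent to such an agent, and take the PO allocation of Theorem~\ref{thm:upper} for the remaining chores, if any. The combined allocation is PO, since a dominating allocation would also dominate on the remaining chores.

\section{A Logarithmic Lower Bound for Unequal Shares}

We now show that the logarithmic factor is necessary. The bound is asymptotic, and we have not optimized its constants. Throughout this section, let
\[
r=\bigl\lceil 3n^{2/3}\bigr\rceil,\qquad
W=\max_{i\in N}\bigl(\max\{i,r\}\cdot s_i\bigr)=\max\{w(\bs),\,rs_1\}.
\]

\begin{theorem}\label{thm:lower}
Let $\bs$ be any share vector, and let $1\le\alpha<\frac1{16W}$. There is an instance with shares $\bs$, positive additive costs and at most $17n$ chores in which no $\alpha$-WPROPX allocation is PO. Consequently, $\alpha^*(\bs)\ge\frac1{16W}$ for every $\bs$.
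\end{theorem}

\subsection{The Instance}

The assumption gives $r/n\le rs_1\le W<1$, so $r<n$. The \emph{level} of agent $i$ is the smallest integer $k\ge0$ with $i\le2^kr$. Let $L\ge1$ be the level of agent $n$, so that $2^{L-1}r<n\le2^Lr$. Put $t=3^{L+1}$. Since $r^3\ge27n^2$, we have
\begin{equation}\label{eq:t}
t\le9\cdot4^{L-1}\le9(n/r)^2\le r .
\end{equation}

The chores consist of disjoint \emph{layers} $M_0,\dots,M_{L+1}$ with $|M_\ell|=2^{\ell+1}r$, together with one \emph{private} chore $z_i$ for each agent $i$. Their number is less than $2^{L+3}r+n<17n$.

Choose pairwise distinct numbers $\gamma(e)\in(16\alpha W,1)$, one for each chore $e$ in the layers. Choose $\delta>0$ smaller than $3^{-L-1}$, than every $\gamma(e)$, and than every difference $|\gamma(e)-\gamma(e')|$ with $e\ne e'$. An agent $i$ of level $k$ has the following costs.

\begin{center}
\begin{tabular}{c|cccc}
Chore & $e\in M_\ell$, $\ell\le k$ & $e\in M_\ell$, $\ell>k$ & $z_j$, $j\ne i$ & $z_i$\\
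\hline
Cost & $\gamma(e)$ & $3^{k-\ell}$ & $3^{k-L-1}$ & $\delta$
\end{tabular}
\end{center}

We call the chores in layers $\ell\le k$ \emph{large} for this agent, and those in layers $\ell>k$ \emph{small}. Two kinds of exchange never increase her cost.
\begin{enumerate}
\item[(E1)] She gives up three small chores of a layer $\ell$ and takes one chore of layer $\ell-1$. The three chores cost her $3^{k-\ell+1}$. The new chore costs the same if $\ell-1>k$. If $\ell-1=k$, it costs less than $1=3^{k-\ell+1}$.
\item[(E2)] She gives up another agent's private chore and takes one chore of layer $L+1$. Both cost her $3^{k-L-1}$.
\end{enumerate}

\begin{lemma}\label{lem:alone}
In an $\alpha$-WPROPX allocation, an agent who receives a chore that is large for her receives no other chore.
\end{lemma}

\begin{proof}
Let agent $i$ have level $k$. Her large chores cost at most $\sum_{\ell=0}^k2^{\ell+1}r\le2^{k+2}r$ in total. The private chores cost her at most
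\[
n\cdot3^{k-L-1}\le 2^Lr\cdot3^{k-L-1}\le2^{L+3}r\cdot3^{k-L-2}.
\]
The right side is the term $\ell=L+2$ of the series
\[
\sum_{\ell=k+1}^\infty2^{\ell+1}r\cdot3^{k-\ell}=2^{k+2}r,
\]
and the terms with $\ell\le L+1$ add up to the cost of her small chores. Hence $c_i(M)\le2^{k+3}r$.

Since $\max\{i,r\}\ge2^{k-1}r$, we have $s_i\le W/(2^{k-1}r)$, and so $\WPROP_i\le16W$. A large chore therefore costs her more than $\alpha\cdot\WPROP_i$. If she had a second chore, the WPROPX inequality for that second chore would fail.
\end{proof}

\subsection{A Cascade of Exchanges}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $\bX$ be an $\alpha$-WPROPX allocation of this instance. We construct an allocation that Pareto dominates it.

Call an agent a \emph{holder} of layer $\ell$ if she receives a chore of $M_\ell$ that is large for her. By Lemma~\ref{lem:alone}, this is her only chore. Layer $0$ is large for everyone, so it has $2r\ge t$ holders. Layer $L+1$ has none. Let $p\in\{0,\dots,L\}$ be the largest index of a layer with at least $t$ holders.

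\medskip\noindent
\emph{Choosing the chores to move.}
Let $u=3^{L+1-p}\le t$. Choose $u$ holders $h_1,\dots,h_u$ of layer $p$, numbered so that their chores $e_1,\dots,e_u$ satisfy
\[
\gamma(e_1)>\gamma(e_2)>\dots>\gamma(e_u).
\]
Put $Q_p=\{e_1\}$.

Now fix a layer $\ell$ with $p<\ell\le L+1$. It has fewer than $t$ holders, so at least $2^{\ell+1}r-t$ of its chores are small for their owners. These owners have level at most $\ell-1$, so there are at most $2^{\ell-1}r$ of them. Split each such owner's chores of layer $\ell$ into triples, leaving at most two chores over. By \eqref{eq:t} and $\ell\ge1$, the triples contain at least
\[
2^{\ell+1}r-t-2\cdot2^{\ell-1}r=2^\ell r-t\ge t\ge3^{\ell-p}
\]
chores. Select $3^{\ell-p-1}$ of the triples, and let $Q_\ell$ be their union.

We now have $|Q_\ell|=3^{\ell-p}$ for all $p\le\ell\le L+1$. In particular, the number of selected triples in layer $\ell>p$ equals $|Q_{\ell-1}|$, and $|Q_{L+1}|=u$.

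\medskip\noindent
\emph{The new allocation.}
Make the following changes simultaneously. Ownership always refers to $\bX$.
\begin{enumerate}
\item For each $j<u$, agent $h_j$ gives up $e_j$ and takes $e_{j+1}$ and $z_{h_j}$. Agent $h_u$ gives up $e_u$ and takes $z_{h_u}$.
\item For each $\ell=p+1,\dots,L+1$, match the selected triples of layer $\ell$ with the chores of $Q_{\ell-1}$. The owner of each triple gives it up and takes the matched chore.
\item Match $z_{h_1},\dots,z_{h_u}$ with the chores of $Q_{L+1}$. The owner of each $z_{h_j}$ gives it up and takes the matched chore.
\end{enumerate}
The chores given up are $e_1,\dots,e_u$, the chores of $Q_{p+1},\dots,Q_{L+1}$, and $z_{h_1},\dots,z_{h_u}$. Each is given up once and taken once, so the result is an allocation $\bY$.

\medskip\noindent
\emph{Comparing the costs.}
Every exchange in step~2 is of type (E1). Every exchange in step~3 is of type (E2), because $X_{h_j}=\{e_j\}$ and so the owner of $z_{h_j}$ is not $h_j$. An agent may take part in several of these exchanges, and by additivity her cost still does not increase.

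The agents $h_1,\dots,h_u$ take part only in step~1, and all chores of layer $p$ are large for them. By the choice of $\delta$,
\[
c_{h_j}(Y_{h_j})=\gamma(e_{j+1})+\delta<\gamma(e_j)\quad\text{for }j<u,
\qquad
c_{h_u}(Y_{h_u})=\delta<\gamma(e_u).
\]
Thus $\bY$ Pareto dominates $\bX$.

It follows that $\alpha^*(\bs)\ge\frac1{16W}$ whenever $\frac1{16W}>1$. Otherwise this bound holds because $\alpha^*(\bs)\ge1$.
\end{proof}

\subsection{Tight Ratios}

Combining the two theorems gives matching bounds in terms of the number of agents, the spread of the shares, and the share vector itself.

\begin{corollary}\label{cor:tight}
For positive additive costs, the following statements hold.
\begin{enumerate}
\item[(a)] For every $n$, we have $\frac1{48}\ln n-1\le\sup_{\bs}\alpha^*(\bs)\le H_n$, where $\bs$ ranges over the share vectors of $n$ agents.
\item[(b)] Every share vector has $\alpha^*(\bs)\le2(1+\ln(s_1/s_n))$. There are share vectors with $s_1/s_n$ arbitrarily large and $\alpha^*(\bs)\ge\frac1{16}\ln(s_1/s_n)$.
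\item[(c)] Every share vector has $\alpha^*(\bs)\le2/w(\bs)$. If $s_1\le n^{-3/4}$, then also $\alpha^*(\bs)\ge1/(768\,w(\bs))$.
\end{enumerate}
\end{corollary}

\begin{proof}
All upper bounds follow from Theorem~\ref{thm:upper} and Lemma~\ref{lem:beta}. For the lower bounds, note that $r\le4n^{2/3}$.

The lower bound in (a) is trivial for $n<64$. For $n\ge64$ we have $r\le n$, and we take $s_i$ proportional to $1/\max\{i,r\}$. Then $s_i=W/\max\{i,r\}$, so
\[
\frac1W=\sum_{i=1}^n\frac1{\max\{i,r\}}=1+H_n-H_r\ge\ln\frac nr\ge\frac13\ln n-\ln4 .
\]
Theorem~\ref{thm:lower} now gives (a). It also gives (b), since $s_1/s_n=n/r$ for these shares.

For (c), the inequalities $s_i\le w(\bs)/i$ imply $w(\bs)\ge1/H_n$. Also $H_n\le1+\ln n\le12n^{1/12}$. If $s_1\le n^{-3/4}$, then $rs_1\le4n^{-1/12}\le48\,w(\bs)$. Hence $W\le48\,w(\bs)$, and Theorem~\ref{thm:lower} gives the bound.
\end{proof}

Every $\alpha$-weighted EFX allocation is $\alpha$-WPROPX. The lower bounds therefore also hold for approximate weighted EFX together with PO.

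\section{Conclusion}

For chores with positive additive costs, we have determined up to constant factors how well PROPX can be approximated by PO allocations. The ratio is below $2$ for equal shares, and it is $\Theta(\log n)$ in the worst case for unequal shares. When the largest share is at most $n^{-3/4}$, a simple policy attains the optimal worst-case ratio up to a constant factor: keep the $k$ agents with the largest shares for a suitable $k$, treat them as equals, and excuse the others.

Several questions remain. First, $\frac{2n}{n+1}$ is optimal for capped allocations, but we have not determined the exact constant for PROPX with equal shares, nor the leading constant of the logarithm. Second, the output of our algorithm need not itself be PO. It would be useful to reach a PO allocation with comparable guarantees in polynomial time. Finally, our lower bound needs unequal shares, and it does not decide whether a constant approximation of EFX is compatible with PO for chores with equal shares.

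\appendix

\section{Missing Proofs}

\subsection{Proof of Lemma~\ref{lem:beta}}

\begin{proof}
Write $\beta=\beta(\bs)$ and $w=w(\bs)$. For equal shares, the $k$-th expression in the definition of $\beta$ equals $\frac{2n}{k+1}$, which is smallest at $k=n$. For general shares, the Cauchy--Schwarz inequality gives $\sum_{i\le k}1/s_i\ge k^2$, so $\beta\ge1$.

Next we show that $\beta\le H_n$. By the definition of $\beta$, the partial sums
\[
D_k=\sum_{i=1}^k\Bigl(\frac1{s_i}-\beta i\Bigr)
\]
are nonnegative for all $k$. The inequality $(1-\beta i s_i)^2\ge0$ can be rewritten as
\[
\frac1{\beta i}\ge s_i+s_i^2\Bigl(\frac1{s_i}-\beta i\Bigr).
\]
Sum this over $i$ and use summation by parts, with $s_{n+1}=0$. Since the shares are nonincreasing,
\[
\frac{H_n}{\beta}\ge1+\sum_{k=1}^n\bigl(s_k^2-s_{k+1}^2\bigr)D_k\ge1 .
\]

Now choose $k$ with $ks_k=w$. Then $\sum_{i\le k}1/s_i\le k/s_k$, so $\beta\le\frac2{(k+1)s_k}\le\frac2w$.

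Finally, let $\rho=s_1/s_n$. Since $ns_n\le w$, every share satisfies $s_i\le\rho s_n\le\rho w/n$. We also have $s_i\le w/i$. Therefore
\[
1=\sum_{i=1}^ns_i\le w\int_0^n\min\Bigl\{\frac\rho n,\frac1x\Bigr\}\,dx=w\,(1+\ln\rho),
\]
which gives $2/w\le2(1+\ln\rho)$.
\end{proof}

\end{document}
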